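# Two-sided spectral bounds on the ε-entropy of kernel classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a continuous Mercer kernel on a compact set carrying a finite measure $\nu$. We estimate the $\varepsilon$-entropy in $L_p(\nu)$ of the unit ball of its reproducing kernel Hilbert space. The upper and lower bounds use the same spectral function, obtained by optimizing the eigenvalues of the integral operator over changes of density. Nothing is assumed about the eigenfunctions.

For $1\le p\le 2$, this function determines the entropy of every kernel at every radius. The loss is an additive constant and a factor smaller than $1.32$ in $\varepsilon$, and the factors we obtain are optimal. For $2<p<\infty$, it determines the entropy up to a remainder with an optimal weight. For $p=\infty$, the loss is the square root of a logarithm, which is unavoidable. For finite $p>2$ we also find, up to constants, the largest entropy compatible with any prescribed sequence of eigenvalues.

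## 1 Introduction and main results

Covering numbers of balls in a reproducing kernel Hilbert space (RKHS) enter many generalization bounds for kernel methods. In $L_2$ such a ball is an ellipsoid, and its entropy can be read off from the eigenvalues of the kernel. Takhanov [1] extended this spectral approach to $L_p$. For $p\ne2$ his upper and lower bounds may differ by a power of $\varepsilon$, and for $p>2$ his upper bound involves the eigenfunctions. We show that both difficulties can be addressed by adapting the measure to the kernel and to the radius.

### 1.1 The ε-entropy and the spectrum of a kernel

Let $\Omega$ be a compact subset of a Euclidean space and $\nu$ a finite Borel measure with support $\Omega$. Let $K\neq0$ be a continuous positive semidefinite real kernel on $\Omega$, with RKHS $\mathcal H_K$. Put $k_x=K(x,\cdot)$ and $C_K=\max_x\|k_x\|$. We denote by $H_p(\varepsilon)$ the logarithm of the least number of closed $\varepsilon$-balls of $L_p(\nu)$, with arbitrary centers, that cover the unit ball $B_{\mathcal H_K}$.

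Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L_2(\nu)$, with orthonormal eigenfunctions $\phi_i$. As in [1], set
$$C_{K,p}(N)=\Big\|\Big(K(x,x)-\sum_{i\le N}\sigma_i^2\phi_i(x)^2\Big)^{1/2}\Big\|_{L_p(\nu)}.$$
For a nonnegative sequence $a$, put
$$m(\varepsilon,a)=|\{i: a_i>\varepsilon\}|,\qquad \mathcal E(\varepsilon,a)=\sum_i\log_+\frac{a_i}{\varepsilon}=\int_\varepsilon^\infty m(u,a)\frac{du}{u}.$$
For $L\ge1$, the integral formula gives
$$m(L\varepsilon,a)\log L\le \mathcal E(\varepsilon,a)-\mathcal E(L\varepsilon,a)\le m(\varepsilon,a)\log L.\tag{1}$$

The main theorem of [1] has three parts. For $p\le2$, it bounds $H_p(\varepsilon)$ by $\mathcal E(\nu(\Omega)^{1/2-1/p}\varepsilon,\sigma)$ plus a counting term. For $2<p<\infty$, it states that
$$H_p(\varepsilon)\le U:=\mathcal E(\varepsilon-\delta,a)+m\big((1-\vartheta)(\varepsilon-\delta),a\big)\log\frac{3}{\vartheta(2-\vartheta)}+\frac{\tilde c\,p\,C_{K,p}(N)^2}{\delta^2}.\tag{2}$$
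Here $a_i=C_K^{1-\alpha}\nu(\Omega)^{1/p-\alpha/2}N^{\alpha/2}\sigma_i^\alpha$ for $i\le N$. The parameters $N$, $\delta\in(0,\varepsilon)$, $\alpha\in[0,2/p]$ and $\vartheta\in(0,1-2^{-1/2})$ are free. For $p=\infty$, the bound consists essentially of $N\log\frac{C_K}{\varepsilon-\delta}$ and a squared Dudley integral.

Precise results for ellipsoids are given in [2, 3, 4], and special kernels are treated in [5, 6]. Steinwart [7] relates entropy numbers of RKHS embeddings to Kolmogorov widths. Takhanov [8] relates the widths of $\{k_x\}$ to the worst eigenvalue decay over all probability measures.

In Banach space theory, comparisons of entropy numbers with $s$-numbers and volume numbers under type and cotype assumptions are classical [9, 10, 11]. They hold up to unspecified constants and cover power-type rates. Ullrich [12] recently obtained the sharp general comparison between approximation numbers and Hilbert numbers.

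**Notations.** The letters $c,C$ denote universal constants, and $C_p$ depends only on $p$. Their values may change from line to line. The relations $\ll$ and $\asymp$ are asymptotic, with constants that may depend on the kernel and on $p$. A norm without a subscript is the Hilbert space norm, and $(k\otimes k)f=\langle f,k\rangle k$.

### 1.2 Main results

Let $\mathcal D$ be the set of Borel functions $\rho$ with $\inf\rho>0$ and $\int\rho\,d\nu=1$. For $\rho\in\mathcal D$, define the finite measure
$$d\nu_\rho=\rho^{1-2/p}\,d\nu .$$
Let $\sigma_1(\rho)^2\ge\sigma_2(\rho)^2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L_2(\nu_\rho)$. Its nonzero eigenvalues are those of $T_\rho=\int k_x\otimes k_x\,d\nu_\rho$ on $\mathcal H_K$. Our spectral function is
$$\mathcal E_p(\varepsilon)=\begin{cases}\inf_{\rho\in\mathcal D}\mathcal E(\varepsilon,\sigma(\rho)),&1\le p\le2,\\ \sup_{\rho\in\mathcal D}\mathcal E(\varepsilon,\sigma(\rho)),&2<p\le\infty.\end{cases}$$
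For $p>2$, let $m_p(\varepsilon)=\sup_\rho m(\varepsilon,\sigma(\rho))$. For $2<p<\infty$, put
$$r=\frac{2p}{p-2},\qquad \psi(t)=t^r\log\frac et\quad(0<t\le1),\qquad \mathcal R_p(\varepsilon)=\sup_{0<t\le1}\psi(t)\,m_p(t\varepsilon).$$
We set $\psi(t)=1$ for $t>1$, so that $\psi$ is nondecreasing. Finally, let
$$\kappa_p=\frac{2\,\Gamma(1+1/p)\,(pe)^{1/p}}{\sqrt{2\pi e}}.$$
This constant decreases from $\kappa_1=\sqrt{2e/\pi}<1.32$ to $\kappa_2=1$.

**Theorem 1.** *The following hold for every kernel and every $\varepsilon>0$.*

*(a) If $1\le p\le2$ and $0<\eta\le1$, then*
$$\mathcal E_p(e^{\eta}\kappa_p\varepsilon)-c(\eta)\le H_p(\varepsilon)\le\mathcal E_p(e^{-\eta}\varepsilon)+c(\eta),\tag{3}$$
*where $c(\eta)$ depends only on $\eta$. Moreover, $\mathcal E_p(C\varepsilon)\le H_p(\varepsilon)\le\mathcal E_p(\varepsilon/C)$.*

*(b) If $2<p<\infty$, then*
$$\mathcal E_p(\varepsilon)\le H_p(\varepsilon)\le\mathcal E_p(\varepsilon)+C_p\,\mathcal R_p(\varepsilon).\tag{4}$$

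*(c) Let $M_\varepsilon$ be the least size of an internal $\varepsilon$-net of $\{k_x:x\in\Omega\}$ in $\mathcal H_K$. For every $b>0$,*
$$\mathcal E_\infty(\varepsilon)\le H_\infty(\varepsilon),\qquad H_\infty\Big(C\varepsilon\sqrt{\log(2+M_\varepsilon/b)}\Big)\le\mathcal E_\infty(\varepsilon)+b.\tag{5}$$

Appendix B shows that each part is optimal:

- In (3), the factor $\kappa_p$ on the left cannot be decreased, and the factor $1$ on the right cannot be increased.
- In (4), $\psi$ cannot be replaced by a bounded weight that is $o(\psi)$ at zero.
- In (5), the square root of the logarithm is needed even for Hölder kernels.

To our knowledge, (3) and (4) are new. Part (c) is closer to known arguments, which are credited below.

**Corollary 1.** *Let $1\le p<\infty$.*

*(i) If $\omega$ is regularly varying at zero, then $H_p\asymp\omega$ if and only if $\mathcal E_p\asymp\omega$.*

*(ii) If $\mathcal E_p$ is slowly varying at zero, then $H_p(\varepsilon)/\mathcal E_p(\varepsilon)\to1$ as $\varepsilon\to0$.*

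*(iii) If $p>2$, every kernel satisfies $1\le\liminf_{\varepsilon\to0}H_p(\varepsilon)/\mathcal E_p(\varepsilon)\le C_p$.*

**Remark 1.** For $p<2$, the leading term in [1] corresponds to constant $\rho$. This choice can lose a power of $\varepsilon$ (Example 1).

**Remark 2.** Let $p>2$. By Hölder's inequality, the compression of $T_\rho$ to the orthogonal complement of $\phi_1,\dots,\phi_N$ has trace at most $C_{K,p}(N)^2$. Hence
$$m_p(t)\le N+C_{K,p}(N)^2/t^2.\tag{6}$$

It follows that *the right side of (4) is at most $C_p(U+1)$ for every choice of parameters in (2)*. Indeed, $\mathcal E_p(\varepsilon)\le H_p(\varepsilon)\le U$, and $m:=m(\varepsilon,a)\le U$. If $m<N$, the function $v=\sum_{m<i\le N}\sigma_i^2\phi_i^2$ satisfies $v\le C_K^2$ and $\int v\,d\nu\le N\sigma_{m+1}^2$. Hölder's inequality gives $\|\sqrt v\|_{L_p(\nu)}\le a_{m+1}\le\varepsilon$. So in all cases $C_{K,p}(m)^2\le\varepsilon^2+C_{K,p}(N)^2$, and (6) with $m$ in place of $N$ bounds $\mathcal R_p(\varepsilon)$.

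The gain can be exponential. In Example 3, (4) gives the correct order $\log M$, while $U\gg M^{2/p}$. We do not optimize the dependence of $C_p$ on $p$.

**Remark 3.** Suppose that $C_{K,p}(N)\ll N^{1/2-1/s}$ with $0<s<2$. Then (4) and (6) give $H_p(\varepsilon)\ll\varepsilon^{-s}$ for finite $p>2$.

For $p=\infty$, suppose also that $x\mapsto k_x$ is Hölder continuous, so that $\log M_\varepsilon\ll\log(1/\varepsilon)$. Then (5) gives $H_\infty(\varepsilon)\ll\varepsilon^{-s}\log^{s/2}(1/\varepsilon)$, whereas the estimates of [1] give $\varepsilon^{-s}\log(1/\varepsilon)$.

**Bounds from the original eigenvalues.** Suppose that only $C_K$ and the $\sigma_i$ are known. Put
$$d_i=C_K^{1-2/p}\sigma_i^{2/p},\qquad \tau_i=i^{1/p-1/2}d_i .$$

**Theorem 2.** *(a) If $1\le p\le2$, then $H_p(\varepsilon)\ge\sup_N\sum_{i\le N}\log\frac{\tau_i}{C\varepsilon}$.*

*(b) If $2<p<\infty$, then $H_p(4\varepsilon)\le C_p\Psi(\varepsilon)$, where*
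$$\Psi(\varepsilon)=\mathcal E(\varepsilon,\tau)+\max_{i:\,d_i>\varepsilon}i\,\psi(\tau_i/\varepsilon)$$
*and an empty maximum is zero.*

*(c) Let $2<p<\infty$ and $\varepsilon>0$, and let $\sigma_1\ge\sigma_2\ge\dots>0$ satisfy $\sum\sigma_i^2\le1$. There are a probability measure $\nu$ and a kernel with $C_K=1$ and these singular values such that $H_p(\varepsilon/8)\ge\Psi(\varepsilon)/9$.*

The condition $\sum\sigma_i^2\le1$ is necessary for such a kernel to exist. With $\alpha=2/p$, the semi-axes in (2) are $N^{1/p}d_i$, and part (b) replaces them by $i^{1/p-1/2}d_i$.

For $\sigma_i\asymp i^{-\gamma}$, the bounds (a) and (b) have order $\varepsilon^{-2p/(p-2+4\gamma)}$. The general lower bound of [1] for $p\le2$ has the smaller order $\varepsilon^{-1/(2\gamma)}$. The form of $\Psi$ comes from the theory of diagonal operators [21, 22], and the proof of (c) uses the sparse vectors of Kühn [23].

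**Overview of the proof of Theorem 1.** In each part, one inequality follows from Hölder's inequality (Section 2). For the other, we take a density that is extremal for a spectral functional. The first-order condition then supplies a pointwise bound on the leading eigenfunctions, similar to the one imposed as a hypothesis in [1].

Changes of density go back to Lewis [13] and Maurey [14]. Bourgain, Lindenstrauss and Milman [15] combined the Lewis density of a finite-dimensional subspace with the dual Sudakov inequality.

For $2<p<\infty$ (Section 3), we choose one density for each dyadic scale by solving a joint extremal problem. The scales are combined by a pointwise argument of Hedberg's type [17]; compare Rumin [18].

For $p=\infty$ (Section 4), we use the argument of Kiefer and Wolfowitz [19] and a bordered determinant, as in [12] (see also [8, 10]). The covering step is an estimate of Carl–Pajor type [20].

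For $p<2$ (Section 5), we adapt Ball's volume estimate for subspaces of $L_p$ [16]. Gaussian factors account for the eigenvalues near the threshold.

## 2 Coverings of ellipsoids and reduction to a finite domain

We use two classical facts in $\mathbb R^m$.

- A Euclidean ball of radius $R\ge1$ is covered by at most $(m+1)^cR^m$ unit balls (Rogers [24]).
- If $E$ and $B$ are symmetric convex bodies, then $E$ is covered by at most $(m+1)^c\operatorname{vol}(E+B)/\operatorname{vol}(B)$ translates of $B$ (Rogers–Zong [25]).

Let $\aleph(\varepsilon,a)$ be the $\varepsilon$-entropy in $\ell_2$ of the ellipsoid with semi-axes $a_i\downarrow0$. The next lemma uses the block method of [2, 3].

**Lemma 1.** *For $0<\eta\le1$,*
$$\mathcal E(\varepsilon,a)\le\aleph(\varepsilon,a)\le\mathcal E(e^{-\eta}\varepsilon,a)+c(\eta).$$
*Moreover, $\aleph(C_0\varepsilon,a)\le\mathcal E(\varepsilon,a)$ for a universal constant $C_0$.*

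*Proof.* For the lower bound, project onto the axes with $a_i>\varepsilon$ and compare volumes.

Put $\delta=\eta/3$, $J=\lceil\delta^{-1}\log\delta^{-1}\rceil$ and $m=m(1,a)$. Divide the indices with $a_i>1$ into the blocks
$$I_0=\{i:a_i>1/\delta\},\qquad I_j=\{i:e^{(j-1)\delta}<a_i\le e^{j\delta}\}\setminus I_0\quad(1\le j\le J).$$
Let $E_j$ be the ellipsoid of block $j$. Its $1$-entropy is at most
$$\sum_{i\in I_j}\log a_i+\delta|I_j|+c\log(m+1).$$
For $j\ge1$ this follows from Rogers' bound. For $j=0$ it follows from the Rogers–Zong bound, because the unit ball lies in $\delta E_0$.

A point of the whole ellipsoid has block components in $\alpha_jE_j$ and a remaining component of norm at most $\alpha'$, where $\sum\alpha_j^2+\alpha'^2\le1$. Round each $\alpha_j$ up to a multiple of $\delta/(J+1)$. The number of possible outcomes depends only on $\delta$. Dilate the covering of $E_j$ by the rounded value, and replace the remaining component by zero. The total error is at most $1+\delta$.

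Since $c(J+1)\log(m+1)-\delta m$ is bounded above in terms of $\delta$, we obtain from (1)
$$\aleph(1+\delta,a)\le\mathcal E(1,a)+2\delta m+c(\eta)\le\mathcal E(e^{-2\delta},a)+c(\eta).$$
Rescaling gives the upper bound.

For the last claim take $C_0=e^{1+c(1)}$. The claim is trivial if $a_1\le C_0\varepsilon$. Otherwise (1) gives $\mathcal E(C_0\varepsilon/e,a)+c(1)\le\mathcal E(\varepsilon,a)$. ∎

Comparing the norms of $f\rho^{-1/p}$ on the probability space $(\Omega,\rho\,d\nu)$, we get
$$\|f\|_{L_p(\nu)}\le\|f\|_{L_2(\nu_\rho)}\quad(p\le2),\qquad \|f\|_{L_2(\nu_\rho)}\le\|f\|_{L_p(\nu)}\quad(p\ge2).\tag{7}$$
In $L_2(\nu_\rho)$, the ball $B_{\mathcal H_K}$ is an ellipsoid with semi-axes $\sigma(\rho)$. Thus Lemma 1 proves the upper bounds in Theorem 1(a) and the lower bounds in (b) and (c).

A *finite model* is a finite family of vectors $(k_a)_{a\in X}$ spanning a Euclidean space $H$. We write $f(a)=\langle f,k_a\rangle$ and give $X$ the counting measure. Densities are then positive probability vectors, and $T_\rho=\sum_a\rho(a)^{1-2/p}k_a\otimes k_a$. A bar marks the quantities of a finite model.

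**Lemma 2.** *Let $p<\infty$ and $\delta>0$. There is a finite model such that, for all $\varepsilon>0$:*

*(i) $H_p(\varepsilon+\delta)\le\bar H_p(\varepsilon)\le H_p(\varepsilon)$;*

*(ii) if $p>2$, then $\bar{\mathcal E}_p\le\mathcal E_p$ and $\bar m_p\le m_p$;*

*(iii) if $p<2$, then $\mathcal E_p((1+\delta)\varepsilon+\delta)\le\bar{\mathcal E}_p(\varepsilon)$.*

*Proof.* Up to a null set, partition $\Omega$ into finitely many sets $\Omega_a$ of positive measure, on each of which $k_x$ oscillates by at most $\zeta$. Put
$$k_a=\nu(\Omega_a)^{1/p-1}\int_{\Omega_a}k_x\,d\nu .$$
The vector $(f(a))\in\ell_p(X)$ is the isometric image of the conditional expectation $\bar f$ of $f$ with respect to the partition. Conditional expectation is a contraction on $L_p$, and $|f-\bar f|\le\zeta\|f\|$. This proves (i) for small $\zeta$.

A positive probability vector $\pi$ corresponds to the density $\rho=\pi(a)/\nu(\Omega_a)$ on $\Omega_a$, and
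$$\sum_a\pi(a)^{1-2/p}f(a)^2=\|\bar f\|^2_{L_2(\nu_\rho)}\le\|f\|^2_{L_2(\nu_\rho)}.$$
The min-max principle gives (ii).

For (iii), let $\rho'=(\rho+\delta/\nu(\Omega))/(1+\delta)$. The mass of $\nu_{\rho'}$ is bounded independently of $\pi$ and of the partition. Hence, for small $\zeta$,
$$\|f\|_{L_2(\nu_{\rho'})}\le(1+\delta)\|\bar f\|_{L_2(\nu_\rho)}+\delta\|f\|.$$
Thus $\sigma_i(\rho')\le(1+\delta)\bar\sigma_i(\pi)+\delta$, and (iii) follows term by term. ∎

The following lemma uses the Gaussian shift proof of the dual Sudakov inequality, due to Pajor and Talagrand (see [15]).

**Lemma 3.** *Let $A$ be a positive semidefinite operator on a Euclidean space $H$, with eigenvalues $a_i^2$. Let $B_*$ be the unit ball of the norm given by $\|f\|_*^2=\|f\|^2+\langle Af,f\rangle$, and let $G$ be a standard Gaussian vector of $(H,\|\cdot\|_*)$. If $V$ is a closed symmetric convex neighborhood of zero and $n>0$, then $B_H$ is covered by at most*
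$$\frac{\exp(\mathcal E(1,a)+n/2)}{\mathbb P(G\in\sqrt n\,V)}$$
*translates of $C(V\cap B_*)$.*

*Proof.* By Lemma 1, $B_H$ splits into at most $e^{\mathcal E(1,a)}$ parts whose images under $A^{1/2}$ have diameter at most $2C_0$. Each part lies in a translate of $(2C_0+2)B_*$.

For $x\in B_*$, the symmetry of $V$ gives
$$\mathbb P\big(G\in\sqrt n(x+V)\big)=e^{-n\|x\|_*^2/2}\,\mathbb E\big[\mathbf 1_{\sqrt nV}(G)\cosh(\sqrt n\langle x,G\rangle_*)\big]\ge e^{-n/2}\,\mathbb P(G\in\sqrt n\,V).$$
So a maximal family of disjoint sets $x_i+V$ with $x_i\in B_*$ has at most $e^{n/2}/\mathbb P(G\in\sqrt nV)$ members. By maximality, the sets $x_i+2(V\cap B_*)$ cover $B_*$. ∎

In Sections 3 and 5, $\theta:[0,\infty)\to[0,1]$ is a continuous function whose zero set is $[0,1]$, and $\Phi(\lambda)=\int_0^\lambda\theta(u)\,du/u$. We use the formula
$$d\operatorname{tr}\Phi(A)=\operatorname{tr}(\Phi'(A)\,dA)$$
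for symmetric matrices. It holds for polynomials and extends to $\Phi$ by $C^1$ approximation.

## 3 Proof of the upper bound for $2<p<\infty$

Fix a finite model and a number $n\ge1$ such that
$$\bar m_p(t)\le n/\psi(t)\qquad(0<t\le1).\tag{8}$$
In particular, $\bar m_p(2^{-j})\le N_j:=2n\,2^{jr}/(j+1)$ for all $j\ge0$. Put $\beta=r/p$, and note that $r=2+2\beta$ and $2/r=1-2/p$. Fix an integer $J$ with $2^J(4|X|)^{-1/r}>7$.

Given positive functions $y_0,\dots,y_J$ on $X$, we write
$$A_j=\sum_ay_j(a)^2\,k_a\otimes k_a,\qquad [f]_j^2=\langle A_jf,f\rangle=\sum_ay_j(a)^2f(a)^2 .$$
Let $P_j$ be the spectral projection of $A_j$ for the interval $(4,\infty)$.

**Lemma 4.** *The functions $y_j$ can be chosen so that*
$$\sum_ay_j(a)^r\le2^{jr},\qquad \sqrt2\,y_j\le y_{j+1}\le\sqrt8\,y_j,\qquad y_J>7,\tag{9}$$
*and so that, for all $h\in P_jH$ and $a\in X$,*
$$|h(a)|\le17\sqrt{\frac n{j+1}}\;y_j(a)^\beta\,[h]_j.\tag{10}$$

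*Proof.* Let $q=2^{-r/2}<1/2$. For probability vectors $\pi_0,\dots,\pi_J$ on $X$, possibly with zero entries, define
$$\rho_j=\frac14\Big(\frac1{|X|}+\sum_{l=0}^Jq^{|j-l|}\pi_l\Big),\qquad y_j=2^j\rho_j^{1/r}.$$
Each $\rho_j$ has mass at most $1$, and $q\le\rho_{j+1}/\rho_j\le1/q$. Together with the choice of $J$, this gives (9). Since $A_j=4^jT_{\rho_j}$ and $T_\rho$ is monotone in $\rho$, at most $N_j$ eigenvalues of $A_j$ exceed $1$.

Take $\theta=1$ on $[4,\infty)$. By compactness, we may choose $(\pi_0,\dots,\pi_J)$ to maximize
$$F=\sum_{j=0}^JN_j^{-1}\operatorname{tr}\Phi(A_j).$$
Put
$$D_j(a)=N_j^{-1}4^j\rho_j(a)^{-2/p}\langle\Phi'(A_j)k_a,k_a\rangle\ge0 .$$
Then
$$\sum_a\rho_j(a)D_j(a)=\frac{\operatorname{tr}\theta(A_j)}{N_j}\le1,\qquad \frac{\partial F}{\partial\pi_l(a)}=\frac1{2r}\sum_jq^{|j-l|}D_j(a).$$
Moving $\pi_l$ towards the point mass at $a$ cannot increase $F$. Therefore
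$$D_l(a)\le\sum_jq^{|j-l|}D_j(a)\le\sum_j\Big(q^{|j-l|}\sum_{a'}\pi_l(a')D_j(a')\Big).$$

Let $\Lambda=\max_{j,a}D_j(a)$. The $j$th term on the right is at most $q^{|j-l|}\Lambda$. It is also at most $4$, because $q^{|j-l|}\pi_l\le4\rho_j$. Taking the geometric mean of these two bounds, we find
$$\Lambda\le2\sqrt\Lambda\sum_{j\in\mathbb Z}2^{-|j|/2}\le12\sqrt\Lambda .$$
So $\Lambda\le144$.

Since $\Phi'\ge0$ and $\Phi'(\lambda)=1/\lambda$ for $\lambda>4$, it follows that
$$\|A_j^{-1/2}P_jk_a\|^2\le144\,N_j4^{-j}\rho_j(a)^{2/p}=\frac{288\,n}{j+1}\,y_j(a)^{2\beta},$$
where the inverse is taken on $P_jH$. The Cauchy–Schwarz inequality gives (10). ∎

The projections $P_j$ need not commute, so we apply them in succession. From now on, $\|f\|_*^2=\|f\|^2+[f]_0^2$.

**Lemma 5.** *There are linear maps $S_0,\dots,S_J$ on $H$ such that*
$$\sum_{j=0}^J[f-S_jf]_j^2\le49\|f\|^2,\qquad |(S_jf)(a)|\le C_1\sqrt{\frac n{j+1}}\;y_j(a)^\beta\,\|f\|_*,$$
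*where $C_1=340/(1-2^{-\beta})$.*

*Proof.* Put $Q_j=I-P_j$ and $f_{-1}=f$. Define
$$h_j=P_jf_{j-1},\qquad f_j=Q_jf_{j-1},\qquad S_jf=f-f_j=\sum_{i\le j}h_i .$$
By Pythagoras' theorem, $\sum_j\|h_j\|^2+\|f_J\|^2=\|f\|^2$.

Let $b_j=[f_j]_j$. For every $g\in H$ we have $[Q_jg]_j\le\min([g]_j,2\|g\|)$. For $j<J$ we also have $f_j=Q_j(f_{j+1}+h_{j+1})$. Hence, by (9),
$$b_j\le\frac{b_{j+1}}{\sqrt2}+2\|h_{j+1}\|\quad(j<J),\qquad b_J\le2\|f_J\|.$$
Taking $\ell_2$ norms gives $\|b\|_2\le2\|f\|/(1-2^{-1/2})\le7\|f\|$, which is the first claim.

Next, $[h_0]_0\le[f]_0$, and $[h_j]_j\le[f_{j-1}]_j\le\sqrt8\,b_{j-1}$ for $j\ge1$. Thus $\sum_j[h_j]_j^2\le400\|f\|_*^2$. By (10) and the Cauchy–Schwarz inequality,
$$|(S_jf)(a)|\le340\sqrt n\,\|f\|_*\Big(\sum_{i\le j}\frac{y_i(a)^{2\beta}}{i+1}\Big)^{1/2}.$$
The second claim now follows from $y_i^{2\beta}\le2^{-\beta(j-i)}y_j^{2\beta}$, from $\frac{j+1}{i+1}\le1+j-i$, and from $\sum_{l\ge0}(1+l)2^{-\beta l}=(1-2^{-\beta})^{-2}$. ∎

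**Proposition 1.** *Under (8), $\bar H_p(C_p)\le\bar{\mathcal E}_p(1)+2n$.*

*Proof.* For $L>0$, consider the symmetric convex set
$$V=\Big\{f\in H:\ \sum_{j,a}\big(|(S_jf)(a)|-Ly_j(a)^\beta\big)_+^p\le1\Big\}.$$
We first bound its Gaussian measure. Let $G$ be as in Lemma 3, with $A=A_0$. By Lemma 5, $(S_jG)(a)/\sqrt n$ is a centered Gaussian variable with standard deviation at most $C_1y_j(a)^\beta/\sqrt{j+1}$.

A standard Gaussian variable $g$ satisfies $\mathbb E(|g|-t)_+^p\le e^{-t^2/2}\,\mathbb E|g|^p$ for $t\ge0$. By (9) and $\beta p=r$, the sum defining $V$, evaluated at $G/\sqrt n$, therefore has expectation at most
$$C_1^p\,\mathbb E|g|^p\sum_{j\ge0}2^{jr}\exp\Big(-\frac{L^2(j+1)}{2C_1^2}\Big).$$
Choose $L=L(p)$ so that this is at most $1/2$. Markov's inequality gives $\mathbb P(G\in\sqrt nV)\ge1/2$.

We next show that $V\cap B_*$ is bounded in $\ell_p(X)$. For $f\in V\cap B_*$, define two functions on $X$:
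$$R=\max_j\big(|S_jf|-Ly_j^\beta\big)_+,\qquad u=\max_jy_j|f-S_jf|.$$
Then $\|R\|_p\le1$ and $\|u\|_2\le7$. At every point and for every $j$,
$$|f|\le R+Ly_j^\beta+u/y_j.$$
We choose $j$ separately at each point, noting that $u^{2/r}\le7<y_J$.

- If $u^{2/r}<y_0$, take $j=0$. Then $u/y_0\le y_0^\beta$.
- Otherwise take $j$ with $y_j\le u^{2/r}<y_{j+1}$. Then $y_j^\beta\le u^{2/p}$ and $u/y_j\le\sqrt8\,u^{2/p}$.

In both cases $|f|\le R+(L+3)(y_0^\beta+u^{2/p})$. Since $\|y_0^\beta\|_p\le1$ and $\|u^{2/p}\|_p\le7$, we get $\|f\|_p\le1+8(L+3)$.

Now apply Lemma 3. Since $A_0=T_{\rho_0}$ and $\rho_0$ has mass at most $1$, the logarithm of the number of translates is at most $\bar{\mathcal E}_p(1)+n/2+\log2$. ∎

*Proof of Theorem 1(b).* If $\mathcal R_p(\varepsilon)\ge1$, apply Lemma 2 with $\delta=\varepsilon$, rescale, and use Proposition 1 with $n=\mathcal R_p(\varepsilon)$. For some $L_p\ge1$ depending only on $p$, this gives
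$$H_p(L_p\varepsilon)\le\mathcal E_p(\varepsilon)+2\mathcal R_p(\varepsilon).\tag{11}$$
If $\mathcal R_p(\varepsilon)<1$, then $m_p(\varepsilon)=0$. In that case $\|f\|_{L_p(\nu)}=\sup_\rho\|f\|_{L_2(\nu_\rho)}\le\varepsilon$ on $B_{\mathcal H_K}$, so (11) is trivial.

Replace $\varepsilon$ by $\varepsilon/L_p$ in (11). By (1),
$$\mathcal E_p(\varepsilon/L_p)\le\mathcal E_p(\varepsilon)+m_p(\varepsilon/L_p)\log L_p.$$
Since $\psi(t)\le L_p^r\psi(t/L_p)$, we also have
$$m_p(\varepsilon/L_p)\le\mathcal R_p(\varepsilon/L_p)\le L_p^r\,\mathcal R_p(\varepsilon).$$
This proves (4). ∎

## 4 Proof of the upper bound in the uniform norm

*Proof of Theorem 1(c).* By homogeneity, assume $\varepsilon=1/2$. Choose $X\subset\Omega$ of size $M=M_\varepsilon$ such that $(k_a)_{a\in X}$ is an $\varepsilon$-net, and let $H$ be its span.

For a probability vector $\pi$ on $X$, let $\sigma_i(\pi)^2$ be the eigenvalues of $A_\pi=\sum_a\pi(a)k_a\otimes k_a$. Since $\nu$ has full support and $K$ is continuous, $A_\pi$ is a norm limit of operators $T_\rho$ with $\rho\in\mathcal D$. Hence $\mathcal E(\varepsilon,\sigma(\pi))\le\mathcal E_\infty(\varepsilon)$.

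Choose $\pi$ to maximize $\mathcal E(1,\sigma(\pi))$, and write $A=A_\pi$. Let $P$ be the spectral projection of $A$ for $(1,\infty)$, let $m$ be its rank, and put $Q=I-P$. If $m=0$, testing point masses gives $\|k_a\|\le1$ for all $a$. Then $C_K\le3\varepsilon$ and there is nothing to prove.

Let $m\ge1$ and $\Delta=\det(A|_{PH})$. By interlacing and maximality, every compression of $(1-t)A+t\,k_a\otimes k_a$ with $0\le t\le1$ has determinant at most $\Delta$.

On $PH$, this determinant equals $(1-t)^{m-1}(1-t+tv)\Delta$, where $v=\|A^{-1/2}Pk_a\|^2$. Differentiating at $t=0$ gives $v\le m$.

If $Qk_a\neq0$, the compression to $PH\oplus\mathbb RQk_a$ dominates $(1-t)AP+t\,k_a\otimes k_a$. The latter has determinant $(1-t)^mt\,\|Qk_a\|^2\Delta$ on this space. Taking $t=1/(m+1)$ gives $\|Qk_a\|^2\le e(m+1)$. Consequently,
$$|f(a)|\le\sqrt m\,\langle Af,f\rangle^{1/2}+\sqrt{e(m+1)}\,\|f\|\le3\sqrt m\,\|f\|_*.$$

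Let $\ell^2=2\log(2+2M/b)$ and $V=\{f\in H:\max_a|f(a)|\le3\ell\}$. Šidák's inequality [26] states that jointly Gaussian centered variables satisfy $\mathbb P(\max_a|Z_a|\le t)\ge\prod_a\mathbb P(|Z_a|\le t)$. Thus
$$\mathbb P(G\in\sqrt m\,V)\ge(1-e^{-\ell^2/2})^M\ge e^{-b}.$$

Projection onto $H$ preserves values on $X$. So Lemma 3 divides $B_{\mathcal H_K}$ into parts of uniform diameter at most $C\ell$ on $X$, and hence at most $C\ell+2\varepsilon$ on $\Omega$. By (1), the logarithm of the number of parts is at most
$$\mathcal E(1,\sigma(\pi))+m/2+b\le\mathcal E(1/2,\sigma(\pi))+b\le\mathcal E_\infty(\varepsilon)+b.\qquad∎$$

## 5 Lower bounds based on the Brascamp–Lieb inequality

We use Ball's form of the inequality [16]. If $u_j\in\mathbb R^m$ are unit vectors and $c_j>0$ satisfy $\sum_jc_ju_j\otimes u_j=I$, then all nonnegative integrable functions $F_j$ satisfy
$$\int_{\mathbb R^m}\prod_jF_j(\langle z,u_j\rangle)^{c_j}\,dz\le\prod_j\Big(\int_{\mathbb R}F_j\Big)^{c_j}.\tag{12}$$

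**Proposition 2.** *In a finite model with $1\le p<2$, for all $\varepsilon,\eta>0$,*
$$\bar H_p(\varepsilon)\ge\bar{\mathcal E}_p(e^{2\eta}\kappa_p\varepsilon)-16/\eta-5.$$

*Proof.* Rescale so that $\kappa_p\varepsilon=e^{-\eta}$. Points with $k_a=0$ can be given arbitrarily small mass, so we discard them. If no points remain, the claim is trivial. Take $\theta=1$ on $[e^{2\eta},\infty)$.

*Choice of the density.* The function $\operatorname{tr}\Phi(T_\rho)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $\rho$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $T_\rho$ that exceed $1$, with orthonormal eigenvectors $v_i$. We may assume $m\ge1$, since otherwise $\bar{\mathcal E}_p(e^\eta)=0$. Put
$$\theta_i=\theta(\lambda_i),\qquad n=\sum_i\theta_i,\qquad \varphi_i(a)=\lambda_i^{-1/2}\rho(a)^{-1/p}v_i(a).$$
The functions $\varphi_i$ are orthonormal in $L_2(\rho)$.

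The derivative of $\operatorname{tr}\Phi(T_\rho)$ in $\rho(a)$ is $(1-2/p)\sum_i\theta_i\varphi_i(a)^2$. At the minimizer it does not depend on $a$. Averaging against $\rho$ identifies the constant:
$$\sum_i\theta_i\varphi_i(a)^2=n\qquad(a\in X).$$
So the vectors $u_a=(\sqrt{\theta_i/n}\,\varphi_i(a))_{i\le m}$ have unit length. With $e_i$ the coordinate vectors of $\mathbb R^m$, orthonormality gives
$$\sum_an\rho(a)\,u_a\otimes u_a+\sum_i(1-\theta_i)\,e_i\otimes e_i=I.\tag{13}$$

For $z\in\mathbb R^m$, let $f_z=\sum_i\sqrt{\theta_i/(n\lambda_i)}\,z_iv_i$. Then
$$f_z(a)=\rho(a)^{1/p}\langle z,u_a\rangle,\qquad \|f_z\|^2=\frac1n\sum_i\frac{\theta_iz_i^2}{\lambda_i}.$$
Let $w_i$ be the density of $\mathcal N(0,\lambda_i)$, and define the measure $d\mu=\prod_iw_i(z_i)^{1-\theta_i}\,dz$.

*The measure of an $\ell_p$-ball.* Write an arbitrary center as $y(a)=\rho(a)^{1/p}b_a$. The indicator of $\{z:\|f_z-y\|_p\le\varepsilon\}$ is at most
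$$e^{n/p}\prod_a\exp\Big(-\frac{|\langle z,u_a\rangle-b_a|^p}{p\,\varepsilon^p}\Big)^{n\rho(a)}.$$
Apply (12) to the decomposition (13), omitting terms with zero coefficient. Since $\int w_i=1$,
$$\mu\{\|f_z-y\|_p\le\varepsilon\}\le\big(2\Gamma(1+1/p)(pe)^{1/p}\varepsilon\big)^n=(2\pi e)^{n/2}e^{-\eta n}.\tag{14}$$

*The measure of the unit ball.* Let $Z=\sum_i\theta_i(g_i^2-1)$, where the $g_i$ are independent standard Gaussian variables. Then
$$\mu\{\|f_z\|\le1\}=(2\pi e)^{n/2}\prod_i\lambda_i^{\theta_i/2}\cdot\mathbb E\big[e^{Z/2}\mathbf 1_{Z\le0}\big].\tag{15}$$
We have $\mathbb EZ=0$, $\mathbb EZ^2\le2n$ and $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/15$. By the Cauchy–Schwarz inequality,
$$\mathbb P(Z\le0)\ge\frac{(\mathbb E|Z|/2)^2}{\mathbb EZ^2}\ge\frac1{60}.$$
Chebyshev's inequality gives $\mathbb P(Z<-16\sqrt n)\le1/128$. Since $1/60-1/128>e^{-5}$, the expectation in (15) is at least $e^{-8\sqrt n-5}$.

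Dividing (15) by (14), we obtain
$$\bar H_p(\varepsilon)\ge\frac12\sum_i\theta_i\log\lambda_i+\eta n-8\sqrt n-5.$$
The first term is at least $\mathcal E(e^\eta,\bar\sigma(\rho))\ge\bar{\mathcal E}_p(e^\eta)$, and $\eta n-8\sqrt n\ge-16/\eta$. ∎

*Proof of Theorem 1(a).* Only the lower bounds remain. For $p=2$ they follow from Lemma 1.

For $p<2$, choose $\delta$ in Lemma 2 so that $(1+\delta)e^{2\eta/3}\kappa_p\varepsilon+\delta\le e^\eta\kappa_p\varepsilon$. Proposition 2, with $\eta/3$ in place of $\eta$, then proves (3).

If $\mathcal E_p(C\varepsilon)>0$, then $m(C\varepsilon,\sigma(\rho))\ge1$ for every $\rho$. For a sufficiently large universal $C$, inequality (1) gives $\mathcal E_p(e\kappa_p\varepsilon)-c(1)\ge\mathcal E_p(C\varepsilon)$. This proves the lower bound without an additive constant. ∎

## 6 Bounding $\mathcal E_p$ by the original eigenvalues

**Lemma 6.** *Let $\rho\in\mathcal D$ and $N\ge1$. If $2\le p<\infty$, then $\prod_{i\le N}\sigma_i(\rho)\le\prod_{i\le N}\tau_i$. If $1\le p\le2$, the reverse inequality holds.*

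*Proof.* Both sides vanish if $N>\dim\mathcal H_K$. Otherwise take orthonormal $v_1,\dots,v_N\in\mathcal H_K$ and put $D(x_1,\dots,x_N)=\det[v_i(x_j)]$. The inequalities of Hadamard and Bessel give $|D|\le C_K^N$.

By Andréief's identity, $\|D\|^2_{L_2(\nu_\rho^N)}/N!$ is the Gram determinant of the $v_i$ in $L_2(\nu_\rho)$. Its maximum over orthonormal systems is $\prod_{i\le N}\sigma_i(\rho)^2$. The same holds for $\nu$ and the $\sigma_i$.

For $p\ge2$, inequality (7) on $\Omega^N$ gives
$$\|D\|_{L_2(\nu_\rho^N)}\le\|D\|_{L_p(\nu^N)}\le C_K^{N(1-2/p)}\|D\|_{L_2(\nu^N)}^{2/p}.$$
For $p\le2$ both inequalities are reversed. Maximizing over the $v_i$ finishes the proof. ∎

*Proof of Theorem 2.* For a nonincreasing sequence, $\mathcal E(\varepsilon,a)=\max_{N\ge0}\sum_{i\le N}\log(a_i/\varepsilon)$. So (a) follows from Lemma 6 and Theorem 1(a).

(b) Let $N=m(\varepsilon,d)$. If $f\in B_{\mathcal H_K}$ is orthogonal to $\phi_1,\dots,\phi_N$, then
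$$\|f\|_{L_p(\nu)}\le C_K^{1-2/p}\sigma_{N+1}^{2/p}\le\varepsilon.$$
This settles the case $N=0$. For $N\ge1$, it suffices to cover the unit ball of the kernel $K'=\sum_{i\le N}\sigma_i^2\phi_i\otimes\phi_i$ at radius $e\varepsilon$.

Mark the quantities of $K'$ by primes, and put $\tau^N=(\tau_1,\dots,\tau_N)$. Since $C_{K'}\le C_K$, Lemma 6 gives $\mathcal E_p'(\cdot)\le\mathcal E(\cdot,\tau^N)$. The definition of $\Psi=\Psi(\varepsilon)$ gives $m(u\varepsilon,\tau^N)\le\Psi/\psi(u)$ for $u\le1$. Hence, for $t\le1$,
$$m_p'(te\varepsilon)\le\mathcal E(t\varepsilon,\tau^N)\le\Psi+\Psi\int_t^1\frac{du}{u\psi(u)}\le\frac{2\Psi}{\psi(t)}.$$
The last step uses $\psi(t)/\psi(te^v)\le(1+v)e^{-rv}$ for $0\le v\le\log(1/t)$. Thus $\mathcal R_p'(e\varepsilon)\le2\Psi$, and (4) proves (b).

(c) Here $d_i=\sigma_i^{2/p}$. Let $N=\max(1,m(\varepsilon,d))$. Take $N$ isolated points with masses $\sigma_1^2,\dots,\sigma_N^2$, and let $K$ be the identity matrix on them.

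Add a disjoint Cantor set, identified with $\{\pm1\}^{\mathbb N}$, with the uniform measure of total mass $w=1-\sum_{i\le N}\sigma_i^2$. On it put $K(x,y)=w^{-1}\sum_{i>N}\sigma_i^2x_iy_i$, and put $K=0$ between the two parts. This kernel has the required spectrum, and $C_K=1$.

Write $h=H_p(\varepsilon/8)$. For $i\le N$, restriction to the first $i$ points defines a contraction $L_p(\nu)\to\ell_p^i$. It maps $B_{\mathcal H_K}$ onto the ellipsoid with semi-axes $d_1,\dots,d_i$. Using $\|\cdot\|_2\le i^{1/r}\|\cdot\|_p$, Lemma 1 and $i!\ge(i/e)^i$, we get
$$h\ge\sum_{j\le i}\log\frac{8d_j}{i^{1/r}\varepsilon}\ge i+\sum_{j\le i}\log\frac{\tau_j}{\varepsilon}.\tag{16}$$
In particular, $h\ge m(\varepsilon,\tau)+\mathcal E(\varepsilon,\tau)$. This bounds the first term of $\Psi$, and also the terms of the maximum with $\tau_i>\varepsilon$.

Suppose now that $\tau_i\le\varepsilon<d_i$, and put $k=\lfloor(d_i/\varepsilon)^r\rfloor\in[1,i]$. The first inequality in (16), applied with $k$ in place of $i$, gives $h\ge2k$.

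There are at least $(i/4k)^{k/2}$ subsets of $\{1,\dots,i\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [27, Lemma 10.12]. Their indicators, multiplied by $d_ik^{-1/2}$, lie in the ellipsoid and are $\varepsilon$-separated in $\ell_p^i$. So $h\ge\frac k2\log\frac i{4k}$. Averaging the two estimates gives
$$h\ge\frac k4\log\frac{ei}k\ge\frac18\,i\,\psi(\tau_i/\varepsilon).$$
Therefore $\Psi(\varepsilon)\le9h$. ∎

## Appendix A. Growth rates of $H_p$ and $\mathcal E_p$

*Proof of Corollary 1.* For $p\le2$, parts (i) and (ii) follow at once from Theorem 1(a).

Let $p>2$ and put $s=(2+r)/2\in(2,r)$. By (4) and (6) with $N=0$, we have $\mathcal E_p\le H_p\ll\varepsilon^{-2}$. By (1),
$$m_p(\varepsilon)\le\mathcal E_p(\varepsilon/L)/\log L\qquad(L>1).\tag{17}$$

(i) Either hypothesis implies $\mathcal E_p\ll\omega\ll\varepsilon^{-2}$. Potter's bound for regularly varying functions then gives $\omega(t\varepsilon)\le2t^{-s}\omega(\varepsilon)$ for small $\varepsilon$ and all $t\le1$. Split the supremum defining $\mathcal R_p$ at $t_0\in(0,1]$ and use (17):
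$$H_p(\varepsilon)\le(1+C_p)\,\mathcal E_p(t_0\varepsilon/e)+C'\omega(\varepsilon)\sup_{t\le t_0}t^{-s}\psi(t).$$
Here $C'$ does not depend on $t_0$ or $\varepsilon$. Taking $t_0=1$ shows that $H_p\ll\omega$, which gives one implication. If $H_p\gg\omega$, the last term can be absorbed for small $t_0$, and so $\mathcal E_p\gg\omega$.

(ii) Since $L$ in (17) is arbitrary, $m_p=o(\mathcal E_p)$. Potter's bound for $\mathcal E_p$ gives $\mathcal R_p=o(\mathcal E_p)$.

(iii) Given $\varepsilon_0>0$, choose $\varepsilon\le\varepsilon_0$ at which $\varepsilon^s\mathcal E_p(\varepsilon)$ is at least half of its supremum on $(0,\varepsilon_0]$. This supremum is finite and positive. By (17), $m_p(t\varepsilon)\le2(e/t)^s\mathcal E_p(\varepsilon)$ for $t\le1$. Hence $\mathcal R_p(\varepsilon)\le C_p\mathcal E_p(\varepsilon)$. ∎

## Appendix B. Sharpness of the bounds

**Example 1: the change of density is needed.** Let $\Omega=\{0\}\cup\{1/i:i\ge1\}$, with $\nu(\{0\})=0$ and $\nu(\{1/i\})=i^{-4}$. Let $K(1/i,1/i)=i^{-2}$, and let $K$ vanish elsewhere. Then $\sigma_i=i^{-3}$, so the bound of [1] on $H_1$ has order $\varepsilon^{-1/3}$. The density $\rho(1/i)\propto i^2$ gives $\sigma_i(\rho)\asymp i^{-4}$, and therefore $H_1(\varepsilon)\ll\varepsilon^{-1/4}$.

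**Example 2: the factors in (3).** Let $\nu$ be the uniform probability measure on $M$ points, and let $K$ be $M$ times the identity matrix. Then $B_{\mathcal H_K}=B_{L_2(\nu)}$. For $p\le2$, the inequality of arithmetic and geometric means gives $\mathcal E_p(\varepsilon)=M\log_+(1/\varepsilon)$.

Put $v_M=(\operatorname{vol}B_{L_p(\nu)}/\operatorname{vol}B_{L_2(\nu)})^{1/M}$. By Stirling's formula, $v_M\to\kappa_p$. The Rogers–Zong bound gives
$$\limsup_{\varepsilon\to0}\big(H_p(\varepsilon)-\mathcal E_p(\kappa\varepsilon)\big)\le M\log(\kappa/v_M)+c\log(M+1).$$
If $\kappa<\kappa_p$, the right side tends to $-\infty$ as $M\to\infty$. So $\kappa_p$ cannot be decreased.

For the other factor, note that all sign vectors $\xi$ lie in $B_{\mathcal H_K}$. When covering them, we may take centers $y\in[-1,1]^M$. Then
$$\|\xi-y\|_{L_p(\nu)}\ge1-\frac1M\sum_a\xi_ay_a.$$
Hoeffding's inequality gives $H_p(\varepsilon)\ge M(1-\varepsilon)^2/2$ for $\varepsilon<1$. For $\kappa>1$ and $\varepsilon=1/\kappa$, this is unbounded in $M$, while $\mathcal E_p(\kappa\varepsilon)=0$.

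**Example 3: the weight in (4).** Let $2<p<\infty$. Take the identity matrix on $M$ points with the counting measure, and let $\varepsilon=1/2$. The singular values for a density $\rho$ are $\rho(a)^{1/r}$. Therefore $m_p(t)\le\min(M,t^{-r})$ and $\mathcal E_p(1/2)\le2^r$, so the right side of (4) is $O(\log M)$.

The coordinate vectors are at distance $2^{1/p}>1$ from each other, so $H_p(1/2)\ge\log M$. A bounded weight that is $o(\psi)$ at zero would give the false bound $o(\log M)$. In particular, the remainder in (4) cannot be omitted.

In (2) with $N\le M$, the counting term is at least $N$, and $C_{K,p}(N)^2\ge M^{2/p-1}(M-N)$. Hence $U\gg M^{2/p}$.

**Example 4: the logarithm in (5).** Fix $0<s<2$ and put $n_j=j2^j$. Let $F_j$ be the orthogonal sum of $2^j$ copies of $\mathbb R^j$. In each copy, choose a $\frac12$-net of the unit sphere with at most $5^j$ points, and multiply it by $n_j^{1/2-1/s}$.

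List the resulting vectors of $\bigoplus_jF_j$ as $v_1,v_2,\dots$ in order of increasing $j$. Their norms decay at least as fast as a negative power of the index. On $\Omega=\{0\}\cup\{1/l:l\ge1\}$, put $k_0=0$, $k_{1/l}=v_l$ and $K(x,y)=\langle k_x,k_y\rangle$, and take any finite measure of full support. The map $x\mapsto k_x$ is Hölder continuous.

The trace argument of Remark 2 gives
$$m_\infty(t)\le\sum_{i\le j}n_i+n_j^{1-2/s}t^{-2}.$$
Choosing $n_j\asymp t^{-s}$, we obtain $\mathcal E_\infty(\varepsilon)\ll\varepsilon^{-s}$.

On the other hand, every $f\in F_j$ has a component of norm at least $2^{-j/2}\|f\|$. Therefore
$$\|f\|_\infty\ge\tfrac12\sqrt j\,n_j^{-1/s}\|f\|.$$
The unit ball of $F_j$ contains $2^{n_j}$ points that are $\frac12$-separated, so $H_\infty(\frac19\sqrt j\,n_j^{-1/s})\ge n_j\log2$. Together with (5), this gives
$$H_\infty(\varepsilon)\asymp\varepsilon^{-s}\log^{s/2}(1/\varepsilon).$$
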